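\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\iy}{\infty}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\st}{\leq_{\textnormal{st}}}
\newcommand{\tle}{\trianglelefteq}
\newcommand{\ntle}{\ntrianglelefteq}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}[theo]{Definition}
\newtheorem{pr}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rk}[theo]{Remark}
\newtheorem{cor}[theo]{Corollary}

\title{The orders realized by stochastic domination and majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

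\begin{document}

\begin{abstract}
Comparing the convolution products of $r$ probability measures under stochastic domination defines a relation on $\N^r$. We determine which partial orders arise in this way. For exponentially integrable measures on $[0,\iy)$ with linearly independent cumulant generating functions, they are exactly the translation-invariant orders in which $0$ is the least element and whose differences generate a closed cone without lines. The same orders arise from majorization between tensor products of possibly infinite probability vectors with a simple largest coordinate. We also settle the case of measures with support $[-1,1]$. As a consequence, every superadditive integer sequence $f \geq 0$ of at most linear growth is given by $f(n)=\max\{m : x^{\otimes n} \prec y^{\otimes m}\}$ for two possibly infinite probability vectors. Finite supports suffice when only finitely many comparisons are required to fail.
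\end{abstract}
\maketitle

\section*{Introduction and notations}

Aubrun and Nechita \cite{an} studied the integers $n$ for which $\mu^{*n}$ is stochastically dominated by $\nu^{*n}$. They noted that these integers form a set closed under addition, exhibited two measures for which this set is generated by $2$ and $9$, and showed that its least element can be arbitrarily large. This raises an inverse problem: does stochastic domination obey any rule besides its compatibility with convolution? Given measures $\mu_1,\dots,\mu_r$, we record for all $a,b \in \N^r$ whether $\mu_1^{*a_1}*\dots*\mu_r^{*a_r}$ is dominated by $\mu_1^{*b_1}*\dots*\mu_r^{*b_r}$, and we ask which partial orders on $\N^r$ can be obtained. The same question can be asked for majorization between tensor products, which governs the conversion of pure entangled states.

We give a complete answer in three settings: exponentially integrable measures on $[0,\iy)$ with linearly independent cumulant generating functions, measures with support $[-1,1]$, and possibly infinite probability vectors whose largest coordinate is simple. In each case one convexity condition has to be added to the obvious rules, and every order satisfying these conditions occurs.

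Work since \cite{an} has mostly concerned criteria for domination when $n$ is large \cite{jensen,mpst,fritz2,ffht}. At finite $n$, several irregular examples are known. Leung and Smolin \cite{ls} found vectors which are comparable for two copies and not for three. Duan, Feng, Li and Ying showed that the number of copies needed is unbounded \cite{dfly} and studied its trade-off with the number of copies of a catalyst \cite{dfly2}. For statistical experiments with more than two states, a pair for which Blackwell domination fails at every odd sample size appears in \cite{bal}. The abstract framework for our question is that of ordered commutative monoids \cite{fritz1}, but we know of no earlier description of the orders which actually occur. Realization theorems of a similar flavor exist for dice \cite{bgh} and for sizes of sumsets \cite{kravitz,fkz}. The comparisons prescribed there, unlike ours, are not required to be compatible with addition.

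The results on measures are stated in Section \ref{sec:meas} and those on majorization in Section \ref{sec:maj}, together with the proofs of necessity. Section \ref{sec:sumsets} contains the main construction, which represents an order by inclusions between sumsets. In Section \ref{sec:blocks} we turn sumsets into measures and vectors, and Section \ref{sec:proofs} completes the proofs. Section \ref{sec:finite} deals with finite supports.

We write $\N=\{0,1,2,\dots\}$, and $e_1,\dots,e_r$ for the canonical basis of $\R^r$. The length of $a\in\N^r$ is $|a|=a_1+\dots+a_r$, and $a\leq b$ refers to the coordinatewise order. For $r$-tuples of measures, vectors, functions and sets we put
\[ \mu^{*a}=\mu_1^{*a_1}*\dots*\mu_r^{*a_r},\quad x^{\otimes a}=x_1^{\otimes a_1}\otimes\dots\otimes x_r^{\otimes a_r},\quad q^a=q_1^{a_1}\cdots q_r^{a_r},\quad a\cdot A=\sum_{i=1}^r(\underbrace{A_i+\dots+A_i}_{a_i \textnormal{ times}}). \]
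For $a=0$ these are $\delta_0$, $(1)$, $1$ and $\{0\}$. A measure $\mu$ is exponentially integrable if its cumulant generating function $\Lambda_\mu(\lambda)=\log\int e^{\lambda t}d\mu(t)$ is finite on $\R$, in which case $\Lambda_\mu$ is real analytic. We shall use three times the following fact: if a system of homogeneous linear equations with rational coefficients has a nonzero solution in $\R^r$, then it has a solution $b-a$ with $a\neq b$ in $\N^r$.

\section{Stochastic domination between convolution products}\label{sec:meas}

Recall that $\mu\st\nu$ means $\mu[t,\iy)\leq\nu[t,\iy)$ for all real $t$. Equivalently, $\mu$ and $\nu$ are the laws of random variables $X\leq Y$. This relation is preserved by convolution, and it implies $\Lambda_\mu\leq\Lambda_\nu$ on $(0,\iy)$.

\begin{defn}
A partial order $\tle$ on $\N^r$ is said to be
\begin{itemize}
\item \emph{additive} if $a\tle b$ implies $a+c\tle b+c$ for all $c\in\N^r$,
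\item \emph{positive} if $0\tle a$ for all $a \in \N^r$,
\item \emph{graded} if $a\tle b$ implies $|a|=|b|$,
\item \emph{pointed} if the closed convex cone generated by $\{b-a : a\tle b\}$ contains no line.
\end{itemize}
It is \emph{admissible} if it is additive, positive and pointed.
\end{defn}

We do not ask that the order be generated by finitely many relations, nor that $a+c\tle b+c$ or $na\tle nb$ imply $a\tle b$. Here are our two results on measures.

\begin{theo}\label{th:half}
Let $\tle$ be a partial order on $\N^r$. The following are equivalent.
\begin{enumerate}
\item The order $\tle$ is admissible.
\item There are exponentially integrable probability measures $\mu_1,\dots,\mu_r$ on $[0,\iy)$, with $\Lambda_{\mu_1},\dots,\Lambda_{\mu_r}$ linearly independent, such that for all $a,b\in\N^r$
\begin{equation}\label{eq:realize} a\tle b\iff\mu^{*a}\st\mu^{*b}. \end{equation}
\end{enumerate}
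The measures in (2) can be chosen to be supported on $\N$.
\end{theo}

\begin{theo}\label{th:compact}
Let $\tle$ be a partial order on $\N^r$. The following are equivalent.
\begin{enumerate}
\item The order $\tle$ is additive, graded and pointed.
\item There are probability measures $\mu_1,\dots,\mu_r$, each with support $[-1,1]$, satisfying \eqref{eq:realize}.
\end{enumerate}
The measures in (2) can be chosen to have $C^\iy$ densities.
\end{theo}

The implications (1) $\Rightarrow$ (2) are proved in Section \ref{sec:proofs}. We treat the converse now.

\begin{proof}[Proof of (2) $\Rightarrow$ (1) in Theorems \ref{th:half} and \ref{th:compact}]
In both cases the order is additive, and its differences lie in the closed convex cone
\[ \Big\{v\in\R^r : \sum_i v_i\Lambda_{\mu_i}(\lambda)\geq0\textnormal{ for all }\lambda>0\Big\}. \]
If this cone contains $v$ and $-v$, then $\sum v_i\Lambda_{\mu_i}=0$ on $\R$ by analyticity. In Theorem \ref{th:half} this forces $v=0$, and positivity is clear.

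In Theorem \ref{th:compact}, the support of $\mu^{*a}$ is $[-|a|,|a|]$. Comparing both endpoints shows that the order is graded. If it is not pointed, there is $v\neq0$ with $\sum v_i=0$ and $\sum v_i\Lambda_{\mu_i}=0$. The functions $L_i(z)=\int e^{zt}d\mu_i(t)$ are entire of exponential type, and $\sum v_iL_i'/L_i=0$. Taking residues gives $\sum v_i\ord_zL_i=0$ for every $z\in\C$. These equations have integer coefficients, so there are $a\neq b$ of equal length such that $L^a$ and $L^b$ have the same zeros, with multiplicities. By Hadamard's factorization theorem $L^b(z)=e^{cz}L^a(z)$ for some real $c$. Hence $\mu^{*b}$ is a translate of $\mu^{*a}$. The two measures have the same support, so they are equal. This contradicts the antisymmetry of $\tle$.
\end{proof}

Graded orders will be reduced to admissible ones by the next lemma.

\begin{lemma}\label{lem:extend}
Let $\tle$ be additive, graded and pointed. There is an admissible order $\tle^+$ which agrees with $\tle$ on pairs of equal length, and such that $a\tle^+b$ implies $|a|\leq|b|$.
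\end{lemma}

\begin{proof}
Let $C$ be the closed convex cone generated by the differences of $\tle$. It lies in the hyperplane $\sum v_i=0$, so the cone $C^+=C+\R_+^r$ is closed and contains no line. Declare that $a\tle^+b$ if $a\tle b$, or if $|a|<|b|$ and $b-a\in C^+$. In both cases $b-a\in C^+$ and $|a|\leq|b|$, and all the required properties follow.
\end{proof}

Theorem \ref{th:compact} describes all the ways in which copies and catalysts can interact. For any measures $\mu,\nu,\pi$, the sets $\{n\geq1 : \mu^{*n}*\pi^{*m}\st\nu^{*n}*\pi^{*m}\}$ increase with $m$, and each is closed under addition. There is no other restriction.

\begin{cor}\label{cor:chain}
Let $S_0\subset S_1\subset\cdots$ be sets of positive integers, each closed under addition. There are probability measures $\mu,\nu,\pi$ with support $[-1,1]$ and $C^\iy$ densities such that, for all $n\geq1$ and $m\geq0$,
\[ \mu^{*n}*\pi^{*m}\st\nu^{*n}*\pi^{*m}\iff n\in S_m. \]
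\end{cor}

\begin{proof}
Apply Theorem \ref{th:compact} to the order on $\N^3$ in which $a\tle b$ when $b-a=(-n,n,0)$ for some $n\in S_{a_3}\cup\{0\}$.
\end{proof}

\begin{rk}
In particular, there are smooth compactly supported measures such that $\mu^{*n}\st\nu^{*n}$ holds exactly when $n$ is even. For compactly supported measures with $\min\mu\neq\min\nu$ and $\max\mu\neq\max\nu$, it follows from \cite[Proposition 2.5]{an} that domination for one $n$ implies domination for all large $n$. The example shows that the hypothesis on the endpoints cannot be removed.
\end{rk}

\section{Majorization between tensor products}\label{sec:maj}

Let $P_\iy$ be the set of finite or countably infinite probability vectors. For $x,y\in P_\iy$, we write $x\prec y$ if for every $k$ the sum of the $k$ largest coordinates of $x$ is at most that of $y$. For finite vectors, Nielsen's theorem \cite{nielsen} says that $x \prec y$ is the condition for converting a pure bipartite state with Schmidt vector $x$ into one with Schmidt vector $y$, by local operations and classical communication. For infinite vectors it describes conversion with arbitrarily small error \cite{owari}.

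We shall use the standard characterization
\[ x\prec y\iff\forall t>0,\ \Phi_x(t)\geq\Phi_y(t),\qquad\textnormal{where }\Phi_x(t)=\sum_j\min(x_j,t). \]
The map $x\mapsto\Phi_x(t)$ is $1$-Lipschitz for the $\ell_1$ norm. Since $\Phi_{x\otimes z}(t)=\sum_jz_j\Phi_x(t/z_j)$, majorization is preserved by tensor products. If $z$ has dimension $d$, then
\begin{equation}\label{eq:Phi} \Phi_x(t)\leq\Phi_{x\otimes z}(t)\leq d\,\Phi_x(t). \end{equation}
Indeed $\min(u,t)\leq\sum_j\min(uz_j,t)\leq d\min(u,t)$ for $u\geq0$. Finally, put $N_p(x)=\sum_j x_j^p$. This quantity is multiplicative under tensor products, and $x\prec y$ implies $N_p(x)\leq N_p(y)$ for $p>1$. We say that the largest coordinate of $x$ is \emph{simple} if it appears only once.

\begin{theo}\label{th:maj}
Let $\tle$ be a partial order on $\N^r$. The following are equivalent.
\begin{enumerate}
\item The order $\tle$ is admissible.
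\item There are vectors $x_1,\dots,x_r\in P_\iy$, each with a simple largest coordinate, such that for all $a,b\in\N^r$
\[ a\tle b\iff x^{\otimes b}\prec x^{\otimes a}. \]
\end{enumerate}
The vectors in (2) can be chosen so that $N_p(x_i)<\iy$ for all $p>0$.
\end{theo}

\begin{proof}[Proof of (2) $\Rightarrow$ (1)]
The order is clearly additive and positive. Its differences satisfy $\sum v_i\log N_p(x_i)\leq0$ for all $p>1$. If it is not pointed, some $v\neq0$ gives equality for all $p>1$.

Let $m_i$ be the largest coordinate of $x_i$, and write $N_p(x_i)=m_i^p(1+\sum_jy_{ij}^p)$ with $0<y_{ij}<1$. For large $p$, expanding the logarithm gives an absolutely convergent series
\[ \log N_p(x_i)=p\log m_i+\sum_u c_i(u)u^p. \]
Here $u$ ranges over the nonempty finite products of the numbers $y_{ij}$. These products accumulate only at $0$, and the coefficients $c_i(u)$ are rational. Letting $p\to\iy$, we obtain first $\sum v_i\log m_i=0$, and then $\sum v_ic_i(u)=0$ for each $u$ in decreasing order. The latter equations have a solution $b-a$ with $a\neq b$. Thus $N_p(x^{\otimes b})=c^pN_p(x^{\otimes a})$ for some $c>0$ and all large $p$. Letting $p\to\iy$ again, we see that $x^{\otimes b}$ and $c\,x^{\otimes a}$ have the same nonzero coordinates, with multiplicities. Summing them gives $c=1$, which contradicts antisymmetry.
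\end{proof}

\begin{rk}
The nondegeneracy hypotheses of Theorems \ref{th:half} and \ref{th:maj} matter only for pointedness, and they are needed. The measures $\delta_1,\delta_{\sqrt2}$, and the uniform vectors of dimensions $2$ and $3$, define orders on $\N^2$ whose cones are half-planes.
\end{rk}

By Lemma \ref{lem:extend}, Corollary \ref{cor:chain} has an analogue for majorization in $P_\iy$. Since Theorem \ref{th:maj} also compares products of different lengths, it tells us how many copies of one vector can be produced from $n$ copies of another.

\begin{cor}\label{cor:yield}
Let $f:\N\to\N$ satisfy $f(0)=0$. The following are equivalent.
\begin{enumerate}
\item There are $x,y\in P_\iy$ such that $f(n)=\max\{m : x^{\otimes n}\prec y^{\otimes m}\}$ for all $n$.
\item We have $f(n+n')\geq f(n)+f(n')$ for all $n,n'$, and $f(n)=O(n)$.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (1). Superadditivity follows by taking tensor products. The largest coordinates satisfy $y_{\max}<1$ and $x_{\max}^n\leq y_{\max}^{f(n)}$, whence $f(n)=O(n)$.

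Assume (2), with $f(n)\leq cn$. The set $\Gamma=\{(n,-m) : n\in\N,\ m\in\Z,\ m\leq f(n)\}$ is closed under addition and contains $\N^2$. It lies in the cone $\{v_1\geq0,\ v_2\geq-cv_1\}$, which contains no line. So the condition $b-a\in\Gamma$ defines an admissible order, in which $(0,m)\tle(n,0)$ exactly when $m\leq f(n)$. Apply Theorem \ref{th:maj}.
\end{proof}

For instance, one can take $f(n)=\lfloor n(1-\theta_n)\rfloor$ for any sequence $(\theta_n)$ in $[0,1]$ decreasing to $0$. The conversion rate is then $1$, and it can be approached as slowly as we wish.

\section{Sumsets}\label{sec:sumsets}

In this section and the next we fix an admissible order $\tle$ and a pair $\alpha\ntle\beta$. Note that $\alpha\neq0$. Our aim is to satisfy all the relations of $\tle$ while violating the single relation $(\alpha,\beta)$. We first reduce the former to a finite list.

\begin{lemma}\label{lem:finite}
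There are an admissible order $\tle'$ containing $\tle$, a linear form $w(a)=\sum w_ia_i$ with positive integer coefficients, and an integer $W\geq1$, with the following properties.
\begin{enumerate}
\item[(a)] We have $\alpha\ntle'\beta$.
\item[(b)] If $a\tle'b$ and $a\neq b$, then $w(b)\geq w(a)+1$.
\item[(c)] Every pair $(a,b)$ with $a\tle b$ is a sum of pairs $(c,c)$ and of elements of the finite set
\[ R=\{(a,b) : a\tle'b,\ a\neq b,\ w(b)\leq W\}. \]
\end{enumerate}
If $a\tle b$ implies $|a|\leq|b|$, we can arrange that the same holds for $\tle'$.
\end{lemma}

\begin{proof}
The dual of a closed convex cone without lines has nonempty interior. So there are $r$ linearly independent linear forms with integer coefficients which are nonnegative on the differences of $\tle$. Under the last hypothesis of the lemma, add the form $\sum v_i$ to this list. Let $C$ be the cone on which all these forms are nonnegative, and let $w$ be their sum. Then $w\geq1$ on the nonzero integer points of $C$, among which are the $e_i$. Put $n=w(\beta)$ and define
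\[ a\tle'b\iff a\tle b\ \textnormal{ or }\ \big(b-a\in C\textnormal{ and }w(b)>n\big). \]
All differences of $\tle'$ lie in $C$. It follows that $\tle'$ is an admissible order satisfying (a) and (b).

By Gordan's lemma, the monoid $\{(a,b)\in\N^{2r} : b-a\in C\}$ is finitely generated. Let $g$ be the largest value of $w(b)$ on a finite set of generators, and put $W=2n+g$. Let $a\tle b$. If $w(b)\leq n$ there is nothing to prove. Otherwise, write $(a,b)$ as a sum of generators and collect them into groups, closing a group as soon as the weight of its second component exceeds $n$. Add the leftover generators to the last closed group. Each group sums to a pair $(a',b')$ with $b'-a'\in C$ and $n<w(b')\leq W$. Such a pair is in $R$ unless $a'=b'$.
\end{proof}

We keep $\tle'$, $w$, $W$ and $R$ fixed. Since $\tle'$ is positive and additive, $a'\leq a$ implies $a'\tle'a$. Therefore
\begin{equation}\label{eq:down} (a,b)\in R\textnormal{ and }a'\leq a\ \Longrightarrow\ (a',b)\in R. \end{equation}

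\begin{pr}\label{pr:sumsets}
There are finite sets $A_1,\dots,A_r\subset\N$, each containing $0$, such that $a\cdot A\subset b\cdot A$ for all $(a,b)\in R$, while $\alpha\cdot A\not\subset\beta\cdot A$.
\end{pr}

The idea is to start with a partition of a set into pieces labelled according to $\alpha$, and to apply the relations of $R$ in all possible ways. Each application cuts a union of pieces anew, independently of all earlier cuts. Independence prevents pieces with incompatible histories from fitting together. This is a set-theoretic version of the unfolding of a Petri net \cite{npw}. To make the construction finite we stop cutting very small sets, and we compensate with the inequality $w(b)\geq w(a)+1$.

Let
\[ n=w(\beta),\qquad\eta=\frac{1}{W^n\,w(\alpha)},\qquad\tau=\frac{\eta}{n+1}. \]
We work in a finite set $\Omega$ with its uniform probability $\P$. We shall create certain nonempty subsets of $\Omega$, called \emph{tiles}, each carrying a label in $\{1,\dots,r\}$. Tiles created at different times are regarded as distinct. A \emph{packing} is a family of pairwise disjoint tiles. Its \emph{type} is the vector of $\N^r$ which counts its labels.

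Initially $\Omega$ has $w(\alpha)$ points. The tiles form a partition $T_0$ of type $\alpha$, in which a tile with label $i$ has $w_i$ points.

A \emph{move} is a pair $(F,b)$, where $F$ is a packing of some type $a$ with $(a,b)\in R$, whose union $V$ satisfies $\P(V)\geq\tau$. To perform the move, take a set $J$ with $w(b)$ points and cut it into labelled blocks, with $b_i$ blocks of label $i$ and size $w_i$ for each $i$. Replace $\Omega$ by $\Omega\times J$ and every existing tile $G$ by $G\times J$; this affects neither probabilities nor disjointness. Then, for each block $J'$, create the tile $V\times J'$ with the label of $J'$. The new tiles form a packing $F^b$ of type $b$, with the same union as $F$. We perform moves one at a time, never repeating a move, for as long as possible.

If $(F,b)$ has been performed and $T$ is a packing containing $F$, the passage from $T$ to $(T\setminus F)\cup F^b$ is called a \emph{substitution}. A packing is \emph{reachable} if it is obtained from $T_0$ by a sequence of substitutions. By additivity, a substitution strictly increases the type for $\tle'$. So a reachable packing is a partition of $\Omega$ whose type $c$ satisfies $\alpha\tle'c$.

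\begin{lemma}\label{lem:reach}
At every stage, each packing is contained in a reachable packing. Moreover, the construction stops after finitely many moves.
\end{lemma}

\begin{proof}
The first assertion is true initially. Suppose that it holds before the move $(F,b)$, and let $T$ be a packing which contains a new tile $V\times J'$. An old tile $G\times J$ which is disjoint from $V\times J'$ is disjoint from $V\times J$. So the old tiles of $T$ together with $F$ form a packing of old tiles, which is contained in a reachable packing $T'$. Then $(T'\setminus F)\cup F^b$ is reachable and contains $T$.

Every tile has probability at least $\tau/W$, so a packing has at most $W/\tau$ tiles. Each substitution increases the weight of the type by at least $1$. Hence a sequence of substitutions starting from $T_0$ has length at most $h=(W/\tau)\max w_i$.

Give the tiles of $T_0$ generation $0$, and give the tiles of $F^b$ generation one more than the largest generation in $F$. A packing reached in $j$ substitutions has only tiles of generation at most $j$. Every tile belongs to a reachable packing, so all generations are at most $h$. Since no move is repeated, induction on $j$ shows that only finitely many tiles of generation at most $j$ are ever created.
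\end{proof}

From now on, $\Omega$ and the tiles are those obtained at the end of the construction. The next lemma gives a gap which is larger than $n\tau$.

\begin{lemma}\label{lem:gap}
If $T$ is a packing of type $c\leq\beta$, its union has probability at most $1-\eta$.
\end{lemma}

\begin{proof}
Let $T'$ be a reachable packing containing $T$. We have $T\neq T'$, since otherwise $\alpha\tle'c\tle'\beta$.

To a reachable packing $U$ we associate a probability vector $p(U)$, in which each tile $G$ with label $i$ contributes $w_i$ coordinates equal to $\P(G)/w_i$. All coordinates of $p(T_0)$ equal $1/w(\alpha)$. A substitution replaces $w(a)$ coordinates by $w(b)$ equal coordinates with the same sum, where $w(a)<w(b)\leq W$. Thus it increases the dimension of $p$, divides its smallest coordinate by at most $W$, and produces a vector majorized by the previous one.

If $T'$ is reached in at most $n$ substitutions, all its tiles have probability at least $\eta$, and $T$ misses one of them. Otherwise, let $U$ be the packing obtained after the first $n$ substitutions leading to $T'$. The vector $p(U)$ has more than $n$ coordinates, all at least $\eta$, so any $n$ of them have sum at most $1-\eta$. The same bound holds for $p(T')$, because $p(T')\prec p(U)$. The probability of the union of $T$ is a sum of $w(c)\leq n$ coordinates of $p(T')$.
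\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sumsets}]
We first construct the sets in $\N^\Omega$. Write $\|f\|=\sum_\omega f(\omega)$, and note that $f \in \N^\Omega$ can be split into summands with any prescribed nonnegative integer norms adding up to $\|f\|$. Let $m=\lfloor\tau|\Omega|\rfloor$ and $\kappa=4|\Omega|$. Define $B_i=B_i'\cup B_i''$, where
\begin{align*}
B_i'&=\{\one_G+u : G\textnormal{ is empty or a tile with label }i,\ u\in\N^\Omega,\ \|u\|\leq w_im\},\\
B_i''&=\{f\in\N^\Omega : f\nleqslant\one_\Omega,\ \|f\|\leq w_i\kappa\}.
\end{align*}
The set $B_i$ contains $0$, and its elements have norm at most $w_i\kappa$. If $f\in a\cdot B$ and $f\leq\one_\Omega$, then no summand of $f$ lies in a set $B_i''$, and the tiles involved are disjoint. Therefore
\begin{equation}\label{eq:decomp} f=\one_V+u,\quad\textnormal{with $V$ the union of a packing $F$ of type $a'\leq a$, and }\|u\|\leq w(a)m. \end{equation}

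Let $(a,b)\in R$ and $f\in a\cdot B$. We show that $f\in b\cdot B$.

Suppose first that $f\leq\one_\Omega$, and use \eqref{eq:decomp}. If $\P(V)\geq\tau$, then $(F,b)$ is a move by \eqref{eq:down}, so it has been performed. Thus $\one_V$ is the sum of the indicators of the tiles of $F^b$, and $u$ can be distributed among them since $\|u\|\leq w(b)m$. If $\P(V)<\tau$, then $\|f\|\leq m+w(a)m\leq w(b)m$, and we distribute $f$ among summands with $G$ empty.

Suppose now that $f\nleqslant\one_\Omega$. List the labels of $b$, with multiplicity, as $i_1,\dots,i_{|b|}$. Since $\|f\|\leq w(b)\kappa$, there is a least $j\geq1$ such that $\|f\|\leq(w_{i_1}+\dots+w_{i_j})\kappa$. If $j=1$, then $f\in B_{i_1}''$. If $j\geq2$, then $\|f\|>(j-1)\kappa\geq j(|\Omega|+1)$. So $f=f_1+\dots+f_j$ with $|\Omega|+1\leq\|f_k\|\leq w_{i_k}\kappa$, which forces $f_k\in B_{i_k}''$. In both cases we take the remaining summands to be $0$.

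The partition $T_0$ shows that $\one_\Omega\in\alpha\cdot B$. If $\one_\Omega$ were in $\beta\cdot B$, then \eqref{eq:decomp} would give a packing of type at most $\beta$ whose union has probability at least $1-n\tau>1-\eta$. This is excluded by Lemma \ref{lem:gap}.

Finally, identify $\Omega$ with $\{0,\dots,|\Omega|-1\}$, and choose an integer $D\geq2$ larger than all values of the functions in $\beta\cdot B$. Let $A_i$ be the image of $B_i$ under the additive map $f\mapsto\sum_\omega f(\omega)D^\omega$. The inclusions are preserved. By uniqueness of expansions in base $D$, the image of $\one_\Omega$ is not in $\beta\cdot A$.
\end{proof}

\section{From sumsets to measures and vectors}\label{sec:blocks}

Let $q_1,\dots,q_r$ be polynomials with nonnegative integer coefficients and constant term $1$. We write $q^a(z)=\sum_sc_a(s)z^s$, and $c_i$ for $c_{e_i}$. Given $0<\e<1$, define the probability measure
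\[ \sigma_i=\frac{1}{q_i(\e)}\sum_sc_i(s)\e^s\delta_s, \]
and let $u_i$ be the probability vector which has, for each $s$, exactly $c_i(s)$ coordinates equal to $\e^s/q_i(\e)$. The products $\sigma^{*a}$ and $u^{\otimes a}$ are obtained from $q^a$ in the same way. As $\e\to0$, the measure $\sigma_i$ tends to $\delta_0$ and the largest coordinate of $u_i$ tends to $1$.

These objects are our building blocks. It will be essential that they violate the relation $(\alpha,\beta)$ by an arbitrarily large factor.

\begin{pr}\label{pr:block}
Let $\tle$ be admissible and $\alpha\ntle\beta$. There are positive integers $d_1,\dots,d_r$ and $s_0$ with the following property. For every $M\geq1$, there are polynomials $q_i$ of degree $d_i$, with positive integer coefficients and constant term $1$, such that for all sufficiently small $\e>0$:
\begin{enumerate}
\item[(a)] if $a\tle b$, then $\sigma^{*a}\st\sigma^{*b}$ and $u^{\otimes b}\prec u^{\otimes a}$;
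\item[(b)] $\sigma^{*\alpha}[s_0,\iy)>M\,\sigma^{*\beta}[s_0,\iy)$;
\item[(c)] $\Phi_{u^{\otimes\alpha}}(\e^{s_0})>M\,\Phi_{u^{\otimes\beta}}(\e^{s_0})$.
\end{enumerate}
If $a\tle b$ implies $|a|\leq|b|$, the degrees $d_i$ can be taken equal.
\end{pr}

\begin{proof}
We use a familiar device from tropical geometry: the coefficients of $q^a$ will be polynomials in a large parameter $Q$, whose degrees record the distance to a sumset.

Let $A_i$ be given by Proposition \ref{pr:sumsets}. Put $K=3|w(\alpha)-w(\beta)|+1$ and $E_i=\{w_i+Kt : t\in A_i\}$. Then $a\cdot E=\{w(a)+Kt : t\in a\cdot A\}$, and its least element is $w(a)$. Choose integers $d_i\geq\max E_i$ such that $d(a)=\sum a_id_i$ satisfies $d(a)\leq d(b)$ for all $(a,b)\in R$. A large multiple of $w$ will do, and under the last hypothesis so will a large multiple of the length. For $s\in\N$ define
\[ g_a(s)=2s+2w(a)-\dist(s,a\cdot E),\qquad h_a(s)=\min\big(4s,g_a(s)\big), \]
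and write $g_i,h_i$ when $a=e_i$. These functions are increasing in $s$. For $s\leq w(a)$ we have $g_a(s)=3s+w(a)$, so that $h_a(s)=4s$. For $s\geq w(a)$ we have $h_a(s)=g_a(s)$, and this is less than $4s$ when $s>w(a)$. For an integer $Q\geq1$, let
\[ q_i(z)=(1+Q^4z)^{w_i}+\sum_{s=w_i+1}^{d_i}Q^{h_i(s)}z^s. \]

We claim that for $0\leq s\leq d(a)$, the coefficient $c_a(s)$ is a polynomial in $Q$ of degree $h_a(s)$, and that its leading coefficient is $\binom{w(a)}{s}$ when $s\leq w(a)$. List the labels of $a$ as $i_1,\dots,i_k$. There is no cancellation, so the degree is the maximum of $\sum_jh_{i_j}(s_j)$ over all decompositions $s=\sum s_j$ with $0\leq s_j\leq d_{i_j}$. Since $\dist(s,a\cdot E)\leq\sum\dist(s_j,E_{i_j})$, this maximum is at most $h_a(s)$.

If $s\leq w(a)$, the terms of degree $4s$ are those with all $s_j\leq w_{i_j}$. They are the terms coming from $(1+Q^4z)^{w(a)}$, as claimed. If $s\geq w(a)$, let $\sum t_j$, with $t_j\in E_{i_j}$, be a point of $a\cdot E$ nearest to $s$. Moving the $t_j$ all in the same direction, we find integers $s_j\in[w_{i_j},d_{i_j}]$ with $\sum s_j=s$ and $\sum|s_j-t_j|=\dist(s,a\cdot E)$. Then $\sum h_{i_j}(s_j)=\sum g_{i_j}(s_j)\geq g_a(s)$. This proves the claim.

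Let $(a,b)\in R$ and $\Delta=w(b)-w(a)\geq1$. We have $a\cdot E+\Delta\subset b\cdot E$, whence $g_b\geq g_a+\Delta$. So $h_a(s)<h_b(s)$ for $s>w(a)$. For $1\leq s\leq w(a)$ the degrees are equal, and $\binom{w(a)}{s}<\binom{w(b)}{s}$. Since $R$ is finite, we obtain for large $Q$
\begin{equation}\label{eq:coeff} c_a(s)<c_b(s)\qquad\textnormal{for all }(a,b)\in R\textnormal{ and }1\leq s\leq d(a). \end{equation}

Next, pick $t\in\alpha\cdot A\setminus\beta\cdot A$ and put $s_0=w(\alpha)+Kt \in \alpha\cdot E$. Then $h_\alpha(s_0)=2s_0+2w(\alpha)$, while $\dist(s_0,\beta\cdot E)\geq K-|w(\alpha)-w(\beta)|$. By the choice of $K$, we get $h_\beta(s)\leq g_\beta(s_0)<h_\alpha(s_0)$ for all $s\leq s_0$. So for large $Q$
\begin{equation}\label{eq:viol} c_\alpha(s_0)>M\sum_{s\leq s_0}c_\beta(s). \end{equation}

Fix $Q$ satisfying \eqref{eq:coeff} and \eqref{eq:viol}. As $\e\to0$ we have, for every $a$,
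\[ q^a(\e)\to1,\qquad\e^{-s_0}\sigma^{*a}[s_0,\iy)\to c_a(s_0),\qquad\e^{-s_0}\Phi_{u^{\otimes a}}(\e^{s_0})\to\sum_{s\leq s_0}c_a(s). \]
Thus (b) and (c) follow from \eqref{eq:viol}.

By Lemma \ref{lem:finite}(c), it is enough to check (a) for $(a,b)\in R$. For small $\e$, \eqref{eq:coeff} gives $\sigma^{*a}\{s\}\leq\sigma^{*b}\{s\}$ for all $s\geq1$. Hence $\sigma^{*a}\st\sigma^{*b}$, and comparing the masses at $0$ gives $q^a(\e)\leq q^b(\e)$. To pass to vectors we use \cite[Lemma 4.3]{an}: if $x,y$ are finite probability vectors and $\mu_x=\sum x_j\delta_{\log x_j}$, then $\mu_x\st\mu_y$ implies $x\prec y$. The measure $\mu_{u^{\otimes a}}$ is the image of $\sigma^{*a}$ under the decreasing map $s\mapsto s\log\e-\log q^a(\e)$. Therefore $\mu_{u^{\otimes b}}\st\mu_{u^{\otimes a}}$, and $u^{\otimes b}\prec u^{\otimes a}$.
\end{proof}

\section{Proof of the theorems}\label{sec:proofs}

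It remains to prove (1) $\Rightarrow$ (2) in the three theorems. We take one block for each relation to be violated, and place the blocks at separate scales. A similar superposition, by mixtures, appears in \cite[Proposition 3.6]{an}. We use products instead, since they automatically preserve the relations of $\tle$.

In each proof, $(\alpha_k,\beta_k)_{k\geq1}$ is a list of pairs with $\alpha_k\ntle\beta_k$. We write $q_{k,i}$, $\sigma_{k,i}$, $u_{k,i}$ and $s_k$ for the objects given by Proposition \ref{pr:block} for the $k$-th pair, with parameters $M_k$ and $\e_k$ to be chosen.

\begin{proof}[Proof of Theorem \ref{th:maj}]
List all the pairs with $\alpha\ntle\beta$. Define inductively $x_{0,i}=(1)$ and $x_{k,i}=x_{k-1,i}\otimes u_{k,i}$, taking for $M_k$ the dimension of $x_{k-1}^{\otimes\beta_k}$. By Proposition \ref{pr:block}(a), $a\tle b$ implies $x_k^{\otimes b}\prec x_k^{\otimes a}$. At $t_k=\e_k^{s_k}$, inequality \eqref{eq:Phi} and Proposition \ref{pr:block}(c) give
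\begin{equation}\label{eq:step} \Phi_{x_k^{\otimes\alpha_k}}(t_k)\geq\Phi_{u_k^{\otimes\alpha_k}}(t_k)>M_k\Phi_{u_k^{\otimes\beta_k}}(t_k)\geq\Phi_{x_k^{\otimes\beta_k}}(t_k). \end{equation}
Let $\gamma_k>0$ be the difference between the extreme terms.

Index the coordinates of each $u_{k,i}$ by integers, giving the largest one the index $0$. Then all the $x_{k,i}$ are probability vectors on the countable set of finitely supported sequences of integers, and $\|x_{k,i}-x_{k-1,i}\|_1=2(1-1/q_{k,i}(\e_k))$. We choose $\e_k$ so small that, for all $i$,
\begin{equation}\label{eq:small} 2\Big(1-\frac{1}{q_{k,i}(\e_k)}\Big)\leq2^{-k}\min\Big(\frac12,\ \min_{j<k}\frac{\gamma_j}{|\alpha_j|+|\beta_j|}\Big), \end{equation}
and also $N_{1/k}(u_{k,i})\leq1+2^{-k}$.

Then $x_{k,i}$ converges in $\ell_1$ to a probability vector $x_i$. One of its coordinates is at least $3/4$, so its largest coordinate is simple. For $p>0$ we have $N_p(x_i)\leq\prod_kN_p(u_{k,i})<\iy$. The relations of $\tle$ pass to the limit. Finally, $\|x^{\otimes a}-x_k^{\otimes a}\|_1\leq|a|\max_i\|x_i-x_{k,i}\|_1$, so by \eqref{eq:small} replacing $x_k$ by $x$ changes the difference in \eqref{eq:step} by at most $\gamma_k/2$. Hence $x^{\otimes\beta_k}\nprec x^{\otimes\alpha_k}$ for every $k$.
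\end{proof}

\begin{proof}[Proof of Theorem \ref{th:half}]
We use the same list, with $M_k=1$. Let $\mu_{0,i}=\delta_0$. Choose an integer $D_k\geq k$ larger than every point in the support of $\mu_{k-1}^{*\beta_k}$, and let $\mu_{k,i}$ be the convolution of $\mu_{k-1,i}$ with the image of $\sigma_{k,i}$ under $s\mapsto D_ks$. The measures $\mu_{k,i}$ satisfy the relations of $\tle$, and
\[ \mu_k^{*\alpha_k}[D_ks_k,\iy)\geq\sigma_k^{*\alpha_k}[s_k,\iy)>\sigma_k^{*\beta_k}[s_k,\iy)=\mu_k^{*\beta_k}[D_ks_k,\iy). \]
Let $\gamma_k$ be the difference between the extreme terms. Choose $\e_k$ rational, and so small that \eqref{eq:small} holds and $q_{k,i}(\e_ke^{kD_k})\leq1+2^{-k}$. The left-hand side of \eqref{eq:small} bounds $\|\mu_{k,i}-\mu_{k-1,i}\|_1$. As in the previous proof, $\mu_{k,i}$ converges in $\ell_1(\N)$ to a probability measure $\mu_i$, and \eqref{eq:realize} holds.

The generating function of $\mu_i$ is $H_i(z)/H_i(1)$, where
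\[ H_i(z)=\prod_{k\geq1}q_{k,i}(\e_kz^{D_k}). \]
This product converges locally uniformly on $\C$, so $\mu_i$ is exponentially integrable. Moreover $H_i(0)=1$, and the Taylor coefficients of $H_i$, hence those of $\log H_i$, are rational. Suppose that $\sum v_i\Lambda_{\mu_i}=0$ with $v\neq0$. Then $\sum v_i\log H_i$ is constant on $(0,\iy)$, and the constant is its value $0$ at the origin. This is a rational linear system in $v$, so $H^a=H^b$ for some $a\neq b$. Then $\mu^{*a}=\mu^{*b}$, which contradicts antisymmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compact}]
We apply Proposition \ref{pr:block} to the order $\tle^+$ of Lemma \ref{lem:extend}. This time we list only the pairs $\alpha_k\ntle\beta_k$ having a common length, denoted $n_k$. (If $r=1$ the list is empty.) The $r$ polynomials of the $k$-th block have a common degree, which we now call $d_k$. Since $d_k$ does not depend on $M_k$, we can first choose numbers $\theta_k>0$ such that
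\[ c:=\sum_k\theta_kd_k\leq1\qquad\textnormal{and}\qquad n_k\sum_{j>k}\theta_jd_j\leq\frac{\theta_k}{4}\quad\textnormal{for all }k. \]
Let $U$ be a random variable with a $C^\iy$ density and support $[0,1]$. Let $X_{k,i}$ have law $\sigma_{k,i}$, all these variables being independent, and let $\mu_i$ be the law of
\[ -U-\sum_k\theta_k(d_k-X_{k,i}). \]
The support of the series lies in $[0,c]$ and contains both endpoints. So $\mu_i$ has a $C^\iy$ density and support $[-1-c,0]$.

If $|a|=n$, then $\mu^{*a}$ is the law of $-Z_a$, where
\[ Z_a=U_n+\sum_j\theta_j(nd_j-X_{j,a}). \]
Here the variables are independent, $U_n$ is a sum of $n$ independent copies of $U$, and $X_{j,a}$ has law $\sigma_j^{*a}$. If $a\tle b$, we can couple so that $X_{j,a}\leq X_{j,b}$ for all $j$, and therefore $\mu^{*a}\st\mu^{*b}$.

Now fix $k$, let $|a|=n_k$ and put $z=\theta_k(n_kd_k-s_k+\frac12)$. All the terms of $Z_a$ are nonnegative, so $Z_a\leq z$ implies $X_{k,a}\geq s_k$. Conversely, $Z_a\leq z$ holds as soon as $X_{k,a}\geq s_k$, $U_{n_k}\leq\theta_k/4$ and $X_{j,a}=n_kd_j$ for all $j<k$. The number
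\[ \rho_k=\P(U_{n_k}\leq\theta_k/4)\prod_{j<k}\sigma_j^{*\alpha_k}\{n_kd_j\} \]
is positive and involves only the blocks $j<k$. We may thus choose $M_k=1/\rho_k$ inductively, and we get
\[ \mu^{*\alpha_k}[-z,\iy)\geq\rho_k\,\sigma_k^{*\alpha_k}[s_k,\iy)>\sigma_k^{*\beta_k}[s_k,\iy)\geq\mu^{*\beta_k}[-z,\iy). \]
So \eqref{eq:realize} holds for pairs of equal length. Apply to all the $\mu_i$ the increasing affine map from $[-1-c,0]$ onto $[-1,1]$. Comparisons between products of equal length are unchanged, and products of different lengths become incomparable.
\end{proof}

\section{Finite supports}\label{sec:finite}

Infinite vectors cannot be avoided in Theorem \ref{th:maj}. Indeed, if $x_{\max}<1$ and $y$ is finite, then $x^{\otimes n}\prec y$ for large $n$, so finite vectors do not realize the coordinatewise order on $\N^2$. We do not characterize the orders that finite vectors realize exactly. However, any finite part of an admissible order can be obtained with finite supports.

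\begin{theo}\label{th:finite}
Let $\tle$ be an admissible order on $\N^r$, and let $F$ be a finite set of pairs $(a,b)$ with $a\ntle b$. There are finitely supported probability measures $\mu_i$ on $\N$ and finite probability vectors $x_i$ such that the relations $\mu^{*a}\st\mu^{*b}$ and $x^{\otimes b}\prec x^{\otimes a}$ both hold whenever $a\tle b$, and both fail whenever $(a,b)\in F$.
\end{theo}

\begin{proof}
In the proofs of Theorems \ref{th:maj} and \ref{th:half}, list the pairs of $F$ first and stop at a step $k\geq|F|$. By \eqref{eq:small}, the violations obtained at earlier steps are still present at step $k$.
\end{proof}

For example, let $S$ be a set of positive integers which is closed under addition and has finite complement. Take the order in which $a\tle b$ when $b-a=(-n,n)$ with $n\in S\cup\{0\}$, and extend it by Lemma \ref{lem:extend}. We obtain finite vectors $x,y$ such that $x^{\otimes n}\prec y^{\otimes n}$ exactly when $n\in S$, and likewise for finitely supported measures. The examples of \cite{ls} and \cite[Example 1.4]{an} are thus instances of a general phenomenon.

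Our last result needs no nondegeneracy hypothesis on the largest coordinates. It says that a finite list of irreversible conversions and of impossible conversions is realized in finite dimension unless it contradicts either the existence of an entropy or the rules for composing conversions.

\begin{cor}
Let $I$ and $F$ be finite subsets of $\N^r\times\N^r$. The following are equivalent.
\begin{enumerate}
\item There are finite probability vectors $x_1,\dots,x_r$, each with at least two nonzero coordinates, such that $x^{\otimes b}\prec x^{\otimes a}$ and $x^{\otimes a}\nprec x^{\otimes b}$ for $(a,b)\in I$, while $x^{\otimes b}\nprec x^{\otimes a}$ for $(a,b)\in F$.
\item Some linear form $w$ with positive coefficients satisfies $w(a)<w(b)$ for all $(a,b)\in I$, and no pair of $F$ belongs to the smallest additive and positive preorder containing $I$.
\end{enumerate}
\end{cor}

\begin{proof}
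If (1) holds, take for $w_i$ the Shannon entropy of $x_i$, which is additive and strictly Schur-concave. The second condition holds because $x^{\otimes b}\prec x^{\otimes a}$ defines an additive and positive preorder.

Assume (2). The preorder in question is generated by the translates of the pairs of $I$ and of the pairs $(0,e_i)$. The form $w$ increases strictly along each of them, so this preorder is antisymmetric. Its differences lie in a cone generated by finitely many vectors on which $w>0$, so it is pointed. Apply Theorem \ref{th:finite} after adding to $F$ the pairs $(e_i,0)$ and the pairs $(b,a)$ with $(a,b)\in I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{an} G. Aubrun and I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 611--625. Numbering follows arXiv:0707.0211.

\bibitem{bal} A. Balsubramani, All you need is log, arXiv:2606.27349, Appendix D.

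\bibitem{bgh} J. Buhler, R. Graham and A. Hales, Maximally nontransitive dice, \emph{Amer. Math. Monthly} 125 (2018), 387--399.

\bibitem{dfly} R. Duan, Y. Feng, X. Li and M. Ying, Multiple-copy entanglement transformation and entanglement catalysis, \emph{Phys. Rev. A} 71 (2005), 042319.

\bibitem{dfly2} R. Duan, Y. Feng, X. Li and M. Ying, Trade-off between multiple-copy transformation and entanglement catalysis, \emph{Phys. Rev. A} 71 (2005), 062306.

\bibitem{ffht} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, Matrix majorization in large samples, arXiv:2301.07353.

\bibitem{fkz} J. Fox, N. Kravitz and S. Zhang, Finer control on relative sizes of iterated sumsets, arXiv:2506.05691.

\bibitem{fritz1} T. Fritz, Resource convertibility and ordered commutative monoids, \emph{Math. Structures Comput. Sci.} 27 (2017), 850--938.

\bibitem{fritz2} T. Fritz, The asymptotic comparison of random walks on topological abelian groups, arXiv:2004.13655.

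\bibitem{jensen} A. K. Jensen, Asymptotic majorization of finite probability distributions, arXiv:1808.05157.

\bibitem{kravitz} N. Kravitz, Relative sizes of iterated sumsets, arXiv:2412.18598.

\bibitem{ls} D. W. Leung and J. A. Smolin, More is not necessarily easier, arXiv:quant-ph/0103158.

\bibitem{mpst} X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, \emph{Econometrica} 89 (2021), 475--506.

\bibitem{npw} M. Nielsen, G. Plotkin and G. Winskel, Petri nets, event structures and domains, part I, \emph{Theoret. Comput. Sci.} 13 (1981), 85--108.

\bibitem{nielsen} M. A. Nielsen, Conditions for a class of entanglement transformations, \emph{Phys. Rev. Lett.} 83 (1999), 436--439.

\bibitem{owari} M. Owari, S. L. Braunstein, K. Nemoto and M. Murao, $\e$-convertibility of entangled states and extension of Schmidt rank in infinite-dimensional systems, \emph{Quantum Inf. Comput.} 8 (2008), 30--52.

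\end{thebibliography}

\end{document}
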